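# Nonconvergence of the On-Line Gradient Method with Large Step Sizes for a Sigmoid Neuron on Six Independent Examples

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the on-line gradient method, with a constant step size and a fixed order of presentation, for one neuron that classifies linearly independent inputs. The targets are the saturation values of the activation function. For tanh with the square error, we construct six inputs such that, from each initial weight and for all sufficiently large step sizes, the energy has no limit and its gradient does not tend to zero. More generally, for smooth decreasing errors whose derivative has exponential tails, the step size restriction in the weak convergence theorem of Li, Wu and Zhang can be removed for all independent training sets if and only if the derivative does not decay on the side of misclassification.

**Key words:** on-line gradient method; feedforward neural network; large step size; nonconvergence.

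**Classification:** AMS 68T05, 90C26

## 1. Introduction

Li, Wu and Zhang [1] studied the on-line gradient method (OGM) for one neuron with linearly independent inputs. They proved that for small step sizes the energy converges and its gradient tends to zero. They applied this theorem to a list of activation and energy functions. We ask for which of these functions the step size restriction is needed in classification, where the targets are the saturation values of a sigmoid.

The usual reasons for such a restriction are absent here. There is no finite minimizer that could become unstable. The weights tend to infinity for every step size, so there are no periodic orbits or bounded chaotic orbits. Indeed, on separable data the batch gradient method converges with every step size for the logistic loss [2] and for classes of convex losses [3, 4]. For OGM on separable data, convergence with a small constant step was proved in [5], for monotone losses whose slope does not tend to zero on the side of misclassification.

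The closest negative results known to us are of three kinds. The square error can lead gradient descent to a wrong classifier [6, 7]. Large steps can produce cycles on nonseparable data [8]. The exponential loss, whose derivative is unbounded, can produce growing oscillations [2]. None of these shows that the conclusion of [1] can fail for a sigmoid with independent inputs.

We show that it fails for the classical delta rule. One set of six examples works for every initial weight, once the step size exceeds a threshold depending on the size of that weight. One example is then learned to arbitrary accuracy and misclassified again infinitely often. Together with a convergence theorem of perceptron type, this determines when the restriction can be removed for errors with exponential tails.

Section 2 contains the assumptions, the construction and two theorems about its orbits. The main theorems are proved in Section 3 and applied to the functions of [1] in Section 4.

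## 2. Preliminary Theorems

Let the examples be $(\xi^j,O^j)\in R^n\times\{-1,1\}$, $1\le j\le J$, and put $x_j=O^j\xi^j$. For an error function $\ell$ with $\phi=-\ell'$, the energy and OGM are

$$E(\omega)=\sum_{j=1}^J\ell(\omega\cdot x_j),\qquad \omega^{mJ+j}=\omega^{mJ+j-1}+\eta\,\phi(\omega^{mJ+j-1}\cdot x_j)\,x_j. \tag{2.1}$$

We call $\omega\cdot x_j$ the *margin* of example $j$, and one pass through the examples an *epoch*. The following assumptions will be used.

**(C1)** The vectors $x_1,\dots,x_J$ are linearly independent.

**(C2)** $\ell\in C^2(R)$, $\phi>0$, the functions $\phi,\phi'$ are bounded, and $\ell(z),\phi'(z)\to0$ as $z\to+\infty$.

**(C3)** There are $a,A_+,A_->0$ and $b\ge0$ such that $\phi(z)\sim A_+e^{-az}$ and $\phi(-z)\sim A_-e^{-bz}$ as $z\to+\infty$.

**(C4)** For every $\Lambda>0$, we have $\sup_{y\ge z}\phi(y)\big/\inf_{-\Lambda z\le y\le0}\phi(y)\to0$ as $z\to+\infty$.

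**Remark 1** Conditions (C1) and (C2) imply (B1) and (B2) of [1]. Condition (C2) gives $\phi(+\infty)=0$. Conditions (C2) and (C3) with $b=0$ imply (C4).

The first lemma is standard; compare [5].

**Lemma 2.1** *Assume (C1) and (C2). There is $\gamma>0$ such that $\|\sum t_jx_j\|\ge\gamma\sum|t_j|$ for all real $t_j$. Along every orbit, the sum of the coefficients $\eta\phi(\cdot)$ in (2.1) diverges.*

**Proof** The inequality follows from independence. If the sum converged, the weights would converge, and the coefficients would be bounded away from zero. □

For the rest of this section assume (C2) and (C3) with $b>0$. We choose parameters in the order

$$\theta\ \text{small},\quad K\ \text{large},\quad \varepsilon\ \text{small},\quad N\ \text{large},\quad \mu\ \text{small},\quad \delta\ \text{small},$$

each depending only on $\ell$ and the preceding ones. Finally $\eta$ is taken large, and $L=\ln\eta$. The letters $c,C$ denote positive constants depending only on $\ell$. The symbols $O(1)$ and $o(1)$ refer to $\eta\to\infty$. They may depend on the six parameters, but are uniform in the weights and in time.

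In $R^6$, with standard basis $e_1,\dots,e_6$, set

$$v_2=e_1+2e_2+e_3,\qquad v_3=e_1+5e_2+3e_3,\qquad v_4=e_1+e_2,$$

$$v_5=(1+\varepsilon)v_2+e_5+Ne_6,\qquad v_6=(1+\varepsilon)v_2+e_5-Ne_6.$$

These vectors form a basis of $e_4^\perp$. Choose $v_1$ with

$$\|v_1\|^2=\tfrac12,\qquad v_1\cdot v_2=\tfrac12-\delta,\qquad v_1\cdot v_j=\tfrac12+\mu\quad(3\le j\le6). \tag{2.2}$$

The five inner products determine the projection of $v_1$ on $e_4^\perp$. This projection is orthogonal to $e_6$, does not depend on $N$, and tends to $e_1/2$ as $\varepsilon,\mu,\delta\to0$. Adding a nonzero multiple of $e_4$ gives the required norm. Our training set is

$$x_2=-v_2/b,\qquad x_j=v_j/a\quad(j\ne2), \tag{2.3}$$

and it satisfies (C1).

Call $h_j=\omega\cdot v_j$ the *level* of example $j$. A visit to example $j\ne2$ adds $s_jv_j$ to $\omega$, and a visit to example 2 subtracts $s_2v_2$. Here the *steps* are

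$$s_j=\frac{\eta}{a}\phi(h_j/a)\quad(j\ne2),\qquad s_2=\frac{\eta}{b}\phi(-h_2/b).$$

Put $p_j=\eta A_je^{-h_j}$, where $A_2=A_-/b$ and $A_j=A_+/a$ otherwise. At the time of a visit,

$$s_j\le C\min\{\eta,p_j\},\qquad s_j\ge cp_j\ \text{ if }h_j\ge0,\qquad s_j/p_j\to1\ \text{ as }h_j\to\infty. \tag{2.4}$$

We call examples 5 and 6 the *pair*.

**Remark 2** Example 2 is misclassified at positive levels. As the method tries to correct it, the levels of examples 2–6 fall together. The pair then becomes unstable and undoes the correction. Example 4 pushes example 2 further back. Example 1 finally restores the initial configuration on a larger scale. The instability resembles the growing oscillations in [2] and the catapult effect in [9].

Write

$$p=p_2,\qquad F=p_2-p_3-p_4,\qquad r=(\omega_2^2+\omega_3^2)^{1/2}.$$

In statements about an epoch, functions of $\omega$ are evaluated at its beginning, and $\triangle$ denotes their change during the epoch.

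**Lemma 2.2** *There is $\kappa\in(0,\frac12]$, depending only on $\ell$, with the following property. Suppose an epoch is* regular, *meaning that*

$$p\le\theta,\qquad F\ge\kappa p,\qquad s_1+s_5+s_6\le\theta p.$$

*Then*

(i) *$\triangle(F-\kappa p)\ge0$, $\ cp\le\triangle\ln F\le Cp$, and $|\triangle h_2|\le Cp$;*

(ii) *$\triangle h_1\ge-\frac34\triangle\ln F$, so that $p_1/F$ does not increase;*

(iii) *$|\triangle r|\le1$, and $\triangle r\le-c\,\triangle\ln F$ if $r\ge C$.*

**Proof** Since $p_3,p_4\le p\le\theta$, (2.4) gives $|s_j-p_j|\le C\theta p$ for $j=2,3,4$. The function $F$ depends only on $y=(\omega_1,\omega_2,\omega_3)$, and

$$\nabla F=-p_2v_2+p_3v_3+p_4v_4,\qquad \|\triangle y-\nabla F\|\le C\theta p. \tag{2.5}$$

Independence gives $cp\le\|\nabla F\|\le Cp$. By Taylor's formula,

$$\big|\triangle F-\|\nabla F\|^2\big|\le C\theta p^2,\qquad |\triangle p|\le Cp^2.$$

So far only $F\ge0$ has been used. We may therefore choose $\kappa$ so that $\triangle F\ge\kappa\triangle p$, and (i) follows.

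The first coordinate of $\nabla F$ is $-F$. Hence $\triangle\ln F\ge F-C\theta p$. By (2.2),

$$\triangle h_1\ge-\tfrac12(s_2-s_3-s_4)\ge-\tfrac12F-C\theta p.$$

As $F\ge\kappa p$ and $\theta$ is small, (ii) follows.

For (iii), put $d_3=h_3-h_2=3\omega_2+2\omega_3$ and $d_4=h_4-h_2=-\omega_2-\omega_3$. Direct calculation gives

$$\omega_2\partial_2F+\omega_3\partial_3F=-F(d_3+d_4)+p_3d_3+p_4d_4.$$

The inequalities $p_3,p_4\le p$ imply $d_3,d_4\ge-C$, so $d_3+d_4\ge cr-C$. Also $p_jd_j=(A_j/A_2)\,p\,d_je^{-d_j}\le Cp$. Thus (2.5) yields $\triangle(r^2)\le p(C-cr)$ and $|\triangle r|\le Cp$. These inequalities and (i) prove (iii). □

For the pair, put

$$q=N\omega_6,\qquad \bar h=(1+\varepsilon)h_2+\omega_5,\qquad \bar p=(p_5p_6)^{1/2}=\eta A_5e^{-\bar h}.$$

Then $h_5=\bar h+q$ and $h_6=\bar h-q$.

**Lemma 2.3** *Consider two consecutive visits to the pair, both at nonnegative levels. Let their steps be $\sigma/N^2$ and $\sigma'/N^2$, and let $\bar p,\bar p'$ be the values of $\bar p$ at these visits. Then*

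$$\sigma\sigma'\ge cN^4\,\bar p\,\bar p'\,e^{\sigma}. \tag{2.6}$$

**Proof** Examples 1–4 do not change $q$. A step of example 5 increases $q$ by $N^2s_5$, and a step of example 6 decreases it by $N^2s_6$. The sum of the two visited levels is therefore $\bar h+\bar h'-\sigma$. Apply (2.4). □

We call $\omega$ a *launch point of height $R$* if

$$h_2=R\ge\sqrt\eta,\qquad L\le h_j-h_2\le5\mu R\quad(j\ne2). \tag{2.7}$$

**Theorem 2.1** *Suppose an epoch begins at a launch point of height $R$; its first step may be omitted. The orbit later passes through a point $\bar\omega$ at which*

$$h_1\ge L+R/5,\qquad h_j=L+O(1)\quad(2\le j\le6). \tag{2.8}$$

*Afterwards an example of the pair is visited at a negative level. Between $\bar\omega$ and this visit, the steps of examples 1–4 have sum at most $1$, and those of the pair have sum at least $L/(2N^2)$.*

**Proof** Let $F_0$ be the initial value of $F$, and let $F_*=\theta/(\varepsilon N^2)$.

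*Step 1: the epochs that begin with $F<F_*$.* Put

$$P=p_5+p_6,\qquad Q=\max\{|q|,1\},\qquad \Pi=\exp(Q-\varepsilon h_2-\omega_5).$$

Then $c\Pi\le P/p\le C\Pi$. We prove inductively that

$$F\ge\kappa p,\qquad p_1\le CF/\eta,\qquad \Pi\le C_0\varepsilon, \tag{2.9}$$

with $C_0$ depending only on $\ell$. Initially this follows from (2.7).

Given (2.9), we have $p\le F_*/\kappa\le\theta$ and $N^2P\le CC_0\theta$. For small $\theta$, the steps $s_5,s_6$ are thus within ten percent of $p_5,p_6$, and $|\triangle q|\le\frac12$. For small $\varepsilon$ the epoch is regular, so Lemma 2.2 preserves the first two inequalities of (2.9).

Since $p_6-p_5=P\tanh q$, the quantity $|q|$ decreases by at least $N^2P/4$ whenever $|q|\ge\frac12$. Consequently

$$\triangle Q\le0,\qquad \triangle Q\le-2P\ \text{ if }|q|\ge2. \tag{2.10}$$

As $s_1\le\varepsilon^2p$ for large $\eta$, we also have

$$P/2-\varepsilon^2p\le\triangle\omega_5\le2P+\varepsilon^2p. \tag{2.11}$$

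It follows that $\triangle\ln\Pi\le p(C\varepsilon-c\Pi)$, with constants independent of $C_0$. Taking $C_0=2C/c$ closes the induction.

To bound $p_5,p_6$ from below, consider

$$Z=\omega_5-\varepsilon\ln(F/\eta)+Q.$$

This differs from $\omega_5+\varepsilon h_2+Q$ by at most $C\varepsilon$. Hence $\min\{p_5,p_6\}\ge cpe^{-Z}$, and $P\le Cpe^{-Z}$ when $|q|<2$. By (2.10), (2.11) and Lemma 2.2(i),

$$\triangle Z\le p(-c\varepsilon+Ce^{-Z}),\qquad \triangle Z\le1.$$

Initially $r,Z\le C\mu R$. Induction, using Lemma 2.2(iii) for $r$, gives

$$r\le\max\{C,\ C\mu R-c\ln(F/F_0)\},$$

$$Z\le\max\{\ln(C/\varepsilon),\ C\mu R-c\varepsilon\ln(F/F_0)\}.$$

Since $\triangle\ln F\ge cF$, an epoch eventually begins with $F_*\le F\le2F_*$. At that time $\ln(F/F_0)\ge R-L-O(1)\ge R/2$. For $\mu$ small compared with $\varepsilon$, we conclude that

$$r\le C,\qquad c\theta\le N^2p_j\le C\theta\quad(j=5,6). \tag{2.12}$$

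Now fix $\theta$ and absorb it into the constants $c,C$.

*Step 2: the first large step.* Call a step $s$ of the pair *large* if $N^2s\ge K$. Starting from (2.12), we show that, until a large step occurs, every epoch begins with

$$F\ge\kappa p,\quad p_1\le CF/\eta,\quad r\le C,\quad F_*\le F\le K^2F_*,\quad N^2\bar p\ge c(F/F_*)^{3/4}. \tag{2.13}$$

Suppose (2.13) holds and the epoch contains no large step. Then $s_5+s_6\le2K/N^2\le CK\varepsilon p$. Our choices of $\varepsilon$ and $N$ make the epoch regular and ensure that $\triangle\omega_5\le\frac14\triangle\ln F$. Lemma 2.2 preserves the first three inequalities and $F\ge F_*$. The last inequality follows by summing from the time of (2.12), since $\ln\bar p-(1+\varepsilon)\ln p+\omega_5$ is constant and $\kappa p\le F\le p$.

The levels of the pair stay positive. Indeed, by (2.4), a visit at a nonnegative level with a step that is not large has level at least $L-C$. Before the next visit to that example, its level falls by at most $K+1$ unless a large step occurs. Starting from (2.12), we obtain

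$$h_5,h_6\ge L-K-C \tag{2.14}$$

up to the first large step.

Lemma 2.3 now gives $N^2\bar p\le CK$ in an epoch without a large step. Therefore $F\le CK^{4/3}F_*$. For large $K$, the next epoch begins with $F\le K^2F_*$, which completes the induction.

Because $\triangle\ln F\ge cF$, a large step must occur. Let $\bar\omega$ be the point just before the first one. At $\bar\omega$,

$$N^2\bar p\ge c,\qquad p_j\le CK^2F_*\quad(1\le j\le4). \tag{2.15}$$

By (2.13), $h_2,h_3,h_4=L+O(1)$ there. By (2.14) and (2.15), the same is true of $h_5,h_6$. Finally, $F\le1$ and $F_0\ge e^{-R}$, so Lemma 2.2(ii) gives $h_1\ge R+L-\frac34R-1$. This proves (2.8).

*Step 3: growth of the steps.* Let $\sigma_0/N^2,\sigma_1/N^2,\dots$ be the consecutive steps of the pair from $\bar\omega$ onwards, so that $\sigma_0\ge K$. Suppose visits $0,\dots,i$ have nonnegative levels and $\sigma_{k+1}\ge2\sigma_k$ for $k<i$.

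We first bound the steps of examples 1–4 made between $\bar\omega$ and visit $i+1$. We have $v_j\cdot v_5=v_j\cdot v_6\ge\frac12$ for $j\le4$. As long as the sum of these steps is at most 1, (2.15) bounds each one between visits $k$ and $k+1$ by $CK^2F_*\exp(-2^{k-1}/N^2)$. The sum of all these bounds is at most

$$CK^2\frac{\ln N}{\varepsilon N^2}<1.$$

Thus the sum of the steps does remain at most 1.

The steps of the pair through visit $i$ have sum at most $2\sigma_i/N^2$. At visits $i$ and $i+1$, therefore, $\bar h$ exceeds its value at $\bar\omega$ by at most $C(1+\sigma_i/N^2)$. If visit $i+1$ also has nonnegative level, (2.6) and (2.15) give

$$\sigma_i\sigma_{i+1}\ge c\exp(\sigma_i-C\sigma_i/N^2)\ge ce^{\sigma_i/2}\ge2\sigma_i^2.$$

Here $c$ is independent of $K$, so the last inequality holds for large $K$.

Since $\sigma_i\le C\eta N^2$, this doubling cannot continue forever, and some visit has negative level. That level has fallen by at least $L-O(1)$ since $\bar\omega$. A step $s$ of the pair lowers it by at most $N^2s$. Hence the steps of the pair have sum at least $L/(2N^2)$. □

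**Theorem 2.2** *In the situation of Theorem 2.1, an epoch after the visit at negative level begins at a launch point of height at least $2R$.*

**Proof** Let $u_j$ be the sum of the steps of example $j$ since $\bar\omega$. Put

$$H=h_1(\bar\omega)-L\ge R/5,\qquad D=u_5+u_6,\qquad Y=H+u_4+D.$$

Let $M=40N^2/\mu$, and take $\delta\le1/(100M)$. We start with the first epoch after the visit at negative level. At its beginning, $u_1+\dots+u_4\le1$ and $D\ge L/(2N^2)$.

Define

$$w=u_5(e_5+Ne_6)+u_6(e_5-Ne_6),$$

and let $w_5=w\cdot(e_5+Ne_6)$ and $w_6=w\cdot(e_5-Ne_6)$. As long as $u_2+u_3=O(1)$, the inner products of the $v_j$ give

$$\begin{aligned}
h_1&=L+H+\tfrac12u_1+(\tfrac12+\mu)(u_4+D)+O(1),\\
h_2&=L+(\tfrac12-\delta)u_1+3u_4+6(1+\varepsilon)D+O(1),\\
h_3&=L+(\tfrac12+\mu)u_1+6u_4+14(1+\varepsilon)D+O(1),\\
h_4&=L+(\tfrac12+\mu)u_1+2u_4+3(1+\varepsilon)D+O(1),\\
h_j&=L+(\tfrac12+\mu)u_1+3(1+\varepsilon)u_4+6(1+\varepsilon)^2D+w_j+O(1)\quad(j=5,6).
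\end{aligned} \tag{2.16}$$

The first four levels are at least $L+D/2-O(1)$. Hence $s_1,\dots,s_4=o(1)$. These four examples are visited consecutively, so within an epoch

$$s_i\le O(1)\,e^{h_j-h_i}s_j\qquad(1\le i,j\le4). \tag{2.17}$$

We also use the following elementary fact. If $u$ is the running sum of steps $s\le1$, then $\sum se^{-ku}\le e^k/k$ for $k>0$.

*Step 1: while epochs begin with $u_1<MY$, we have $u_2+u_3\le2$.* We argue by induction. It suffices to show, using (2.16), that the additional steps of examples 2 and 3 have sum $o(1)$.

For example 3, (2.17) gives $s_3\le O(1)e^{-u_4-D}s_4$, which has sum $o(1)$.

For example 2, introduce the nondecreasing quantity

$$W=(\tfrac32-\mu)u_4+(\tfrac52+3\varepsilon-\mu)D.$$

From (2.16),

$$h_4-h_1=W-H+\mu u_1+O(1),\qquad h_2-h_1\ge\tfrac53W-H-\delta u_1-O(1). \tag{2.18}$$

First consider the epochs with $W\le4H/5$. While $u_1\le2$, we have $s_1\le O(1)e^{-H/5}s_4$. These bounds have sum $O(1)He^{-H/5}=o(1)$, so $u_1\le2$ persists. Then (2.16) gives $s_2\le O(1)e^{-u_4-D}s_4$, again with sum $o(1)$.

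In the later epochs, $W>4H/5$ and $Y\le9W/4$. By (2.18),

$$h_2-h_1\ge(\tfrac5{27}-\delta M)Y-O(1)\ge\frac{H}{12}+\frac{u_1}{12M}-O(1).$$

Comparing $s_2$ with $s_1$ by (2.17) shows that these steps also have sum $o(1)$.

*Step 2: some epoch begins with $u_1\ge MY$.* Suppose otherwise, so that (2.16) holds forever. In this step $C'$ may depend on $\eta$ and on the orbit.

For $j=5,6$, we have $h_j-h_4\ge u_4+w_j-O(1)$. Steps of examples 4, 5 and 6 only increase $h_4$. Thus, at a visit to $j$, (2.4) gives

$$s_j\le C's_4e^{-u_4-w_j},\qquad\text{and hence}\qquad s_jw_j\le C's_4e^{-u_4},$$

where $s_4$ is the step in the same epoch. This visit increases $\|w\|^2$ by $2s_jw_j+(1+N^2)s_j^2$. Summing, as in Novikoff's perceptron argument [10], and using $s_j\le C\eta$, we get

$$D^2\le\|w\|^2\le C'(1+D).$$

So $D$ is bounded.

Next, (2.17) and (2.18) give $s_4e^{u_4}\le C's_1$. Therefore $e^{u_4}\le C'(1+u_1)$. Since $u_1<M(H+u_4+D)$, both $u_4$ and $u_1$ are bounded. All the $u_j$ are now bounded, contrary to Lemma 2.1.

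*Step 3: return to a launch point.* Consider the first epoch with $u_1\ge MY$, and let $Y_0$ be the value of $Y$ at its beginning. Since $H\ge\sqrt\eta/5$, (2.16) implies

$$|h_j-u_1v_1\cdot v_j|\le2N^2Y_0\quad(1\le j\le6),\qquad h_2-h_1\le6Y_0.$$

Continue until an epoch begins with $h_1-h_2\ge L$. We show inductively that the additional steps of examples 3–6 have sum at most 1, and that all steps are $o(1)$.

Steps of examples 1 and 2 increase $h_1-h_2$ by $\delta s_1$ and $(\frac{11}2+\delta)s_2$, respectively. Under the induction hypothesis, $u_1$ is therefore bounded and $u_2\le2Y_0$. It follows that

$$|h_j-u_1v_1\cdot v_j|\le4N^2Y_0\le\mu u_1/10\qquad(1\le j\le6). \tag{2.19}$$

All levels are then at least $u_1/3\ge MH/3$, so all steps are $o(1)$. For $j\ge3$ we have $h_j-h_1\ge4\mu u_1/5$. Hence $s_j\le O(1)s_1e^{-4\mu u_1/5}$, and these steps have sum $o(1)$. This closes the induction.

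By Lemma 2.1 this phase ends. At its end, (2.19) and the stopping condition give

$$h_2\ge u_1/3\ge MR/15\ge2R,\qquad L\le h_j-h_2\le\tfrac32\mu u_1\le5\mu h_2\quad(j\ne2).$$

This is the required launch point. □

## 3. Nonconvergence and Convergence Theorems

**Theorem 3.1** (nonconvergence theorem) *Assume (C2) and (C3) with $b>0$. There are six linearly independent vectors $x_1,\dots,x_6\in R^6$, depending only on $\ell$, with the following property. For every $\rho>0$ there is $\eta_0$ such that, for all $\eta\ge\eta_0$ and all $\|\omega^0\|\le\rho$, the sequence (2.1) satisfies*

$$\limsup_{i\to\infty}E(\omega^i)-\liminf_{i\to\infty}E(\omega^i)\ge\tfrac12\ell(0),\qquad \limsup_{i\to\infty}\|E'(\omega^i)\|>0.$$

*Moreover, the margin of one example is unbounded above and is negative infinitely often.*

**Proof** Use (2.3). The first step gives $\omega^1=\omega^0+sv_1$, where $s/\eta$ is bounded below by a positive number depending only on $\rho$ and $\ell$. By (2.2),

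$$h_2=(\tfrac12-\delta)s,\qquad h_1-h_2=\delta s,\qquad h_j-h_2=(\mu+\delta)s\quad(j\ge3),$$

up to errors bounded independently of $\eta$. Thus $\omega^1$ is a launch point for large $\eta$, uniformly in $\|\omega^0\|\le\rho$. Theorems 2.1 and 2.2 now apply alternately and give launch points whose heights tend to infinity.

Along these points, the margin of example 2 tends to $-\infty$ and the other margins tend to $+\infty$. Hence $E$ tends to $\ell(-\infty)$, which is finite because $b>0$.

Between consecutive launch points, example 5 or 6 is visited with a negative margin, while $h_2\ge L-O(1)$. At that moment

$$E\ge\ell(0)+\ell(-h_2/b)\ge\ell(-\infty)+\tfrac12\ell(0)$$

for large $\eta$. This proves the assertions about the energy and the margin.

At the infinitely many points $\bar\omega$ of Theorem 2.1, the level $h_2$ lies in one bounded interval. By Lemma 2.1, $\|E'(\bar\omega)\|\ge\gamma\phi(-h_2/b)$ is bounded away from zero there. □

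**Remark 3** The substitution $(x_j,\omega,\eta)\mapsto(tx_j,\omega/t,\eta/t^2)$ preserves all margins. So for *every* $\eta>0$, a rescaled copy of (2.3) makes OGM fail from $\omega^0=0$. The example does not require a specially chosen initial weight.

The next theorem is an adaptation of Novikoff's argument [10]. Its two stages, entry into a region of small energy and descent within that region, parallel the analysis of convex losses in [3].

**Theorem 3.2** (convergence theorem) *Assume (C1), (C2) and (C4). For every $\eta>0$ and every $\omega^0$, the sequence (2.1) satisfies $E(\omega^i)\to0$ and $E'(\omega^i)\to0$.*

**Proof** Let $X=\max_j\|x_j\|$. Let $S_m$ be the sum of the coefficients $\eta\phi(\cdot)$ in epoch $m$, and put $U_m=\sum_{k<m}S_k$. The $S_m$ are bounded, and $U_m\to\infty$ by Lemma 2.1.

Let $d$ be the displacement in epoch $m$. Suppose $|\phi'|\le\beta$ within distance $X^2S_m$ of all its initial margins. The mean value theorem gives

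$$E(\omega^{mJ}+d)-E(\omega^{mJ})\le-\frac{\|d\|^2}{\eta}+2J\beta X^4S_m^2\le\Big(2J\beta X^4-\frac{\gamma^2}{\eta}\Big)S_m^2.$$

By (C2), there is therefore $z_0$ such that an epoch beginning with all margins at least $z_0$ does not increase $E$. Once $E(\omega^{mJ})<\ell(z_0)$, the sequence $E(\omega^{mJ})$ is nonincreasing.

It suffices to prove $\liminf_mE(\omega^{mJ})=0$. Indeed, all margins then tend to $+\infty$, also within epochs, and both conclusions follow.

Suppose this lower limit is positive. There is then $z_1$ such that, in every epoch, some example is visited at margin at most $z_1$. For some $\Lambda$ and all large $m$, every margin in epoch $m$ has absolute value at most $\Lambda U_m$. Hence

$$S_m\ge\eta\inf\{\phi(y):-\Lambda U_m\le y\le z_1\}.$$

Fix $0<\tau<\gamma^2$. By (C4), the coefficients used at margins above $\tau U_m$ have sum $o(S_m)$ as $m\to\infty$. A coefficient $t$ used at margin $z$ increases $\|\omega\|^2$ by $2tz+t^2\|x_j\|^2$. Therefore

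$$\|\omega^{(m+1)J}\|^2-\|\omega^{mJ}\|^2\le(2\tau+o(1))U_mS_m.$$

Summation gives $\|\omega^{mJ}\|^2\le(\tau+o(1))U_m^2$. This contradicts $\|\omega^{mJ}-\omega^0\|\ge\gamma U_m$. □

Theorems 3.1 and 3.2, together with Remark 1, give the following criterion.

**Theorem 3.3** *Assume (C2) and (C3). The following statements are equivalent, where* (ii)–(iv) *are required for every training set satisfying (C1), every $\eta>0$ and every $\omega^0$.*

(i) $b=0$.

(ii) $E(\omega^i)$ *converges.*

(iii) $E'(\omega^i)\to0$.

(iv) $E(\omega^i)\to0$.

## 4. Applications of the Theorems

First take $g=\tanh$ with targets $O^j=\pm1$. Each energy in the table has the form (2.1) and satisfies (C2) and (C3). The exponents follow from

$$1-g(z)\sim2e^{-2z},\qquad g'(\pm z)\sim4e^{-2z}\qquad(z\to+\infty).$$

| Energy, with its number in [1] | $\phi$ | $(a,b)$ |
|---|---|---|
| Square error (4.9) | $(1-g)g'$ | $(4,2)$ |
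| Cauchy error (4.11) | $2(1-g)g'/[1+(1-g)^2]$ | $(4,2)$ |
| Log-cosh error (4.12) | $\beta\tanh(\alpha(1-g))\,g'$ | $(4,2)$ |
| Generalized error (4.13), $0\le\lambda<1$ | $(1-\lambda g)g'$ | $(2,2)$ |
| Cross entropy (4.10) | $1-g$ | $(2,0)$ |
| Square error plus cross entropy (4.15) | $(1-g)(g'+\frac1{10})$ | $(2,0)$ |

For the logistic activation with targets $0,1$ and the square error, put $x_j=(2O^j-1)\xi^j$. Then $\ell(z)=\frac12(1+e^z)^{-2}$ and $(a,b)=(2,1)$. Theorems 3.1 and 3.3 yield:

**Proposition 4.1** *For tanh with targets $\pm1$, the step size restriction in Theorem 3.1 of [1] cannot be removed for the first four energies in the table, and it can be removed for the last two. It also cannot be removed for the logistic activation with targets $0,1$ and the square error.*

The conclusion depends on the sigmoid as well as on the energy.

**Proposition 4.2** *Let $g=\frac2\pi\arctan$ and $O^j=\pm1$. Take any of the energies (4.9)–(4.12) or (4.15) of [1]. For linearly independent inputs, OGM gives $E(\omega^i)\to0$ for every step size and every initial weight.*

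**Proof** Direct differentiation verifies (C2). For (4.9), (4.11) and (4.12), the functions $\phi(z)$ and $\phi(-z)$ have orders $z^{-3}$ and $z^{-2}$ as $z\to+\infty$. For (4.10) and (4.15), the orders are $z^{-2}$ and $z^{-1}$. Thus (C4) holds, and Theorem 3.2 applies. □

**Remark 4** The construction uses a fixed order of presentation and inputs of very different lengths. We have not optimized $\eta_0$ or the number of examples. Inputs of equal length, random orders of presentation, and the square error with the activation erf are not covered by Theorem 3.1.
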